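# On the Computational and Approximation Limits of Neural Networks with Mutually Diverse Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-inducing regularizers keep the hidden units of a neural network at mutual angles of at least $\theta$. We determine what this constraint buys and what it costs, for one-hidden-layer ReLU networks with $m$ units and Gaussian inputs in $\mathbb R^d$. Both answers depend on $N=1+\log m/\log(1/\cos\theta)$. Our main result is that even nearly orthogonal networks, observed with polynomially small Gaussian noise, cannot be learned in polynomial time by any statistical query algorithm. For $m\le d\le m^{O(1)}$, such algorithms succeed at polynomial cost if and only if $\cos\theta\le m^{-\Omega(1)}$. For general centered noise, large $N$ and $\theta$ bounded away from zero, the optimal cost is $d^{\Theta(N)}$. We also show that in high dimension the approximation error is $\Theta(N^{-3/4})$ once $\theta\ge m^{-1/4}$. Any fixed level of diversity therefore slows the classical rate $m^{-1/2}$ to $(\log m)^{-3/4}$.

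## 1 Introduction

Latent variable models explain data through a collection of components, and several regularizers have been designed to keep these components different from one another [2, 3]. The intended benefits are coverage of rare patterns, smaller models and easier interpretation. For neural networks, Xie, Deng and Xing [1] measured diversity by a lower bound $\theta$ on the angle between any two hidden units. They gave an estimation error bound that falls with $\theta$ and an approximation error bound that rises with $\theta$.

Two questions remain. (1) That analysis concerns an empirical risk minimizer. Does diversity allow a good network to be *found* efficiently? (2) A rising upper bound does not show that anything is lost. How much expressive power does diversity really cost?

There is reason to expect a positive answer to the first question. Pairwise separation makes spherical Gaussian mixtures learnable in polynomial time [10, 11]. Well-conditioned networks are learnable [6, 7]. Moreover, the hard networks constructed in [15–18] all contain parallel or nearly parallel units, which is exactly what diversity forbids. We show that the answer is nevertheless negative for every fixed angle below $90^\circ$.

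Our contributions are the following.

- We prove a superpolynomial lower bound against all statistical query algorithms for ReLU and sigmoid networks with nearly orthogonal units and small additive Gaussian noise.
- We give an algorithm and matching lower bounds for ReLU networks. They locate the threshold for polynomial cost and determine the exponent beyond it.
- We determine the approximation error under the angular constraint, up to absolute constants.

Section 2 introduces the model. Section 3 contains the theorems and proofs. Section 4 discusses related works and Section 5 concludes.

## 2 Neural Networks with Mutual Angular Constraints

### 2.1 Diverse Networks

A network is a function
$$f(x)=\alpha_0+\sum_j\alpha_j\,h(w_j\cdot x-b_j),\qquad \|w_j\|=1 .$$
Its *magnitude* is $|\alpha_0|+\sum_j|\alpha_j|(1+|b_j|)$. The activation is $h(s)=\max(s,0)$ unless stated otherwise.

The mutual angular regularizer rewards large values of the non-obtuse angles $\arccos|w_i\cdot w_j|$. Following [1], we model its effect by a lower bound on these angles. For $m\ge2$ and $0<\theta<\pi/2$, let $\mathcal F(m,\theta)$ be the set of networks with at most $m$ units and
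$$|w_i\cdot w_j|\le c:=\cos\theta\qquad(i\ne j).$$
Define
$$N=1+\frac{\log m}{\log(1/\cos\theta)},\qquad \ell=1+\frac{\log m}{\log\big((1+\sin\theta)/\cos\theta\big)} .$$
Always $\ell\le N$. If $\theta$ is bounded away from zero, then $\ell\asymp N$. For small $\theta$, we have $\ell\asymp(\log m)/\theta$ and $N\asymp(\log m)/\theta^2$.

### 2.2 Hermite Expansion

For functions, $\|\cdot\|_p$ is the $L^p$ norm under the standard Gaussian measure, and $\|\cdot\|=\|\cdot\|_2$. For vectors and tensors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. The constants in $C$, $O(\cdot)$ and $\asymp$ are absolute.

We use the following standard facts [22]. Let $H_n$ be the orthonormal Hermite polynomials, and let $H_\beta$ be their products over coordinates.

- The degree-$n$ component of $f$ is identified with a symmetric tensor $f^{[n]}$, so that $H_n(w\cdot x)$ corresponds to $w^{\otimes n}$ and $\|f\|^2=\sum_n\|f^{[n]}\|^2$.
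- The operator $\mathsf T_\rho f(x)=\mathbb E_{x'}f(\rho x+\sqrt{1-\rho^2}\,x')$ multiplies $f^{[n]}$ by $\rho^n$.
- A polynomial of degree $n$ satisfies $\|P\|_p\le(p-1)^{n/2}\|P\|$ for $p\ge2$ (hypercontractivity).

Let $Z\sim\mathcal N(0,1)$ have density $\varphi$, and put $\hat h_n(b)=\mathbb E[h(Z-b)H_n(Z)]$. Integration by parts gives $\hat h_n(b)=\varphi(b)H_{n-2}(b)/\sqrt{n(n-1)}$ for $n\ge2$. A network satisfies
$$f^{[n]}=\sum_j\alpha_j\hat h_n(b_j)\,w_j^{\otimes n}\qquad(n\ge1).\tag{1}$$
For $f\in\mathcal F(m,\theta)$ and $n\ge2N$ we have $c^n\le m^{-2}$. By Gershgorin's theorem,
$$\text{the Gram matrix of the }w_j^{\otimes n}\text{ has spectrum in }[1/2,\,3/2].\tag{2}$$

**Lemma 1.**

(a) $\hat h_n(0)^2\asymp n^{-5/2}$ for even $n\ge2$.

(b) For all $b$ and all integers $k\ge1$, $\sum_{n\ge1}\hat h_n(b)^2\le1$ and $\sum_{n>k}\hat h_n(b)^2\le Ck^{-3/2}$.

(c) $\max(|\hat h_n(b)|,|\hat h_{n+1}(b)|)\ge e^{-b^2}/(6n^2)$ for $n\ge2$.

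*Proof.* Part (a) follows from $H_{2k}(0)^2=\binom{2k}k4^{-k}$.

The first claim in (b) holds because $h$ is 1-Lipschitz. The derivative $\mathbf 1[s>b]$ has coefficient $\sqrt n\,\hat h_n(b)$ in degree $n-1$. So for $\rho$-correlated $Z,Z'$,
$$\sum_{n\ge1} n\,\hat h_n(b)^2(1-\rho^{n-1})=\Pr[Z>b\ge Z']\le\frac{\arccos\rho}{2\pi}.$$
Taking $\rho=e^{-1/k}$ gives the second claim.

For (c), let $Q_k=k(H_k^2+H_{k-1}^2)-\sqrt k\,bH_kH_{k-1}$, evaluated at $b$. The three-term recurrence gives $Q_1=1$ and $Q_{k+1}=Q_k+H_k^2$. Hence $H_k^2+H_{k-1}^2\ge1/(k(1+|b|))$. Take $k=n-1$ and use $1+|b|\le2e^{b^2}$. ∎

## 3 Computation and Approximation Analysis

We show that increasing $\theta$ lowers the cost of learning and raises the approximation error. Each effect is bounded from both sides.

### 3.1 Setup

- Inputs are $x\sim\mathcal N(0,I_d)$.
- Labels satisfy $\mathbb E[y\mid x]=f(x)$ for an unknown $f\in\mathcal F(m,\theta)$.
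- A learner may output any function $\hat f$. Its error is $\|\hat f-f\|$, and its time is counted in arithmetic operations.
- A *statistical query* (SQ) algorithm [19] adaptively chooses $q$ functions $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$. For each it receives a value within tolerance $\tau$ of $\mathbb E\,\psi(x,y)$. We call $q/\tau$ its *cost*.

The SQ model covers moment and spectral methods, including those that transform the labels. It also covers gradient descent with bounded, inexact population gradients, for any architecture and regularizer.

### 3.2 Computational Cost

Our main result is the following.

**Theorem 1.** There are absolute constants $C_0,\kappa>0$ with the following property. Let $h$ be the ReLU or the logistic sigmoid, let $3\le m\le d$, and suppose that
$$N':=\frac{\log m}{\log\big((\log m)/\cos\theta\big)}\ge C_0 .$$
Let $y=f(x)+m^{-1/8}\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$. Suppose an SQ algorithm reaches error $1/2$ with probability $2/3$ for every $f\in\mathcal F(m,\theta)$ with $\|f\|\le2$ and magnitude at most $m$. Then its cost is at least $m^{\kappa N'}$.

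If $\cos\theta\le1/\log m$, the exponent is of order $N$. The next theorem shows that this order is optimal for ReLU networks.

**Theorem 2.** Let $B\ge1\ge\varepsilon>0$. Let $f\in\mathcal F(m,\theta)$ have magnitude at most $B$, and let $\operatorname{Var}(y\mid x)\le B^2$. There is an algorithm that, given $m,\theta,B,\varepsilon$, reaches error $\varepsilon$ with probability $0.9$ using $(10dmB/(\varepsilon\theta))^{O(\ell)}$ samples and time.

The algorithm only estimates expectations of functions with bounded variance. Truncating these functions makes it an SQ algorithm with a cost of the same form.

**Corollary 1.** Let $m\le d\le m^{O(1)}$ and $\theta=\theta(m)$. Under additive Gaussian noise, $\mathcal F(m,\theta)$ is SQ-learnable at cost $\mathrm{poly}(m,B/\varepsilon)$ if and only if $\cos\theta\le m^{-\Omega(1)}$.

Indeed, $\ell$ is bounded when the condition holds, and $N'$ is unbounded when it fails. In particular, mutual angles of $89^\circ$, or of $90^\circ-1/\mathrm{polylog}(m)$, are not enough.

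#### 3.2.1 Proof of Theorem 1

An SQ algorithm can square or otherwise transform the labels. We therefore need a diverse network $g$ for which *all* of $g,g^2,\dots,g^t$ are uncorrelated with polynomials of degree at most $t$. An error of size $1/\mathrm{poly}(m)$ would be detectable, so we make the cancellation exact.

In Lemmas 2 and 3, $t\ge t_0$ is an integer, where $t_0$ is a large absolute constant, and
$$r=\lceil(t/c)^{20}\rceil,\qquad p=2t+2 .$$
We first show that diverse networks can imitate polynomials.

**Lemma 2.** Let $t\le K\le t^2$. Consider at most $r^K$ polynomials on $\mathbb R^r$, each of degree at most $K$ and norm at most $r^K$. There is one set of $r^{O(K)}$ units, with pairwise $|w_i\cdot w_j|\le c$, such that each polynomial is within $r^{-K}$ in $L^p$ of a network on these units of magnitude $r^{O(K)}$.

*Proof.* Let $P$ be one of the polynomials. Its monomial coefficients are at most $r^{O(K)}$. For $v\sim\mathcal N(0,I_r)$, integration by parts gives
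$$x^\beta=\frac{\sqrt{\beta!}}{|\beta|!}\,\mathbb E_v\big[H_\beta(v)(v\cdot x)^{|\beta|}\big].$$
Averaging over $\|v\|$, we obtain $P(x)=\mathbb E_w\,P_w(w\cdot x)$. Here $w$ is uniform on the sphere, and each $P_w$ is a univariate polynomial of degree at most $K$ with coefficients at most $r^{O(K)}$.

For the ReLU and a univariate polynomial $Q$, Taylor's formula reads
$$Q(s)=Q(0)+Q'(0)\big(h(s)-h(-s)\big)+\int_0^\infty\big[Q''(b)h(s-b)+Q''(-b)h(-s-b)\big]\,db .$$
For the sigmoid, $h'$ is a density with moment generating function $\pi\lambda/\sin\pi\lambda$. Inverting convolution with $h'$ on polynomials gives
$$Q(s)=Q(0)+\frac1\pi\int_{\mathbb R}\operatorname{Im}Q(b+i\pi)\,\big(h(s-b)-h(-b)\big)\,db .$$
In both integrals the activation factors are at most $e^{|s|-|b|}$ in absolute value. Restricting to $|b|\le r$ therefore changes $P$ by at most $r^{O(K)}e^{-r/2}$ in $L^p$.

Up to this error, $P(x)=a_0+\mathbb E_{w,b}[a(w,b)h(w\cdot x-b)]$ with $|a_0|,|a|\le r^{O(K)}$. Here $b$ is drawn from an even mixture of the point mass at $0$ and the uniform law on $[-r,r]$.

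Replace the expectation by an average over $n_0=r^{CK}$ independent pairs $(w,b)$. By the Marcinkiewicz–Zygmund inequality, the expected $L^p$ error is $r^{O(K)}/\sqrt{n_0}$. For large $C$, Markov's inequality and a union bound handle all the polynomials at once with probability $0.9$.

Two sampled directions violate the angle condition with probability at most $2e^{-rc^2/2}$. Since $rc^2\ge t^2r^{0.9}$, with probability $0.9$ no pair does. ∎

**Lemma 3.** There is a network $g$ on $\mathbb R^r$ with $r^{O(t)}$ units, magnitude $r^{O(t)}$ and pairwise $|w_i\cdot w_j|\le c$, such that $\mathbb Eg=0$, $\|g\|=1$, $\|g\|_p\le t^4$, and
$$\mathbb E[g^kH_\beta]=0\qquad\text{for all }1\le k\le t,\ \ 1\le|\beta|\le t .$$

*Proof.* Let $L=C_1t$ and $\eta=r^{-L/8}$, where $C_1$ is a large integer constant. Until the last sentence of the proof, the constants in $O(t)$ do not depend on $C_1$. We choose $C_1$ first and $t_0$ afterwards.

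*Step 1: a random variable whose moments can be steered.* For independent standard Gaussians $G_1,\dots,G_t$, set
$$X_s=G_s^2,\qquad F=\sum_{s=1}^tsX_s,\qquad A_{ks}=k\,\mathbb E[F^{k-1}X_s].$$
Let $A$ be the $t\times t$ matrix with $1\le k,s\le t$. We claim that $\|A^{-1}\|\le t^{O(t)}$. With $\mu(\lambda)=\prod_s(1-2s\lambda)^{-1/2}$,
$$\sum_{k\ge1}A_{ks}\frac{\lambda^k}{k!}=\lambda\,\mathbb E[X_se^{\lambda F}]=\frac{\lambda\,\mu(\lambda)}{1-2s\lambda}.$$
So $A$ is the product of three matrices: $\operatorname{diag}(k!)$, the triangular Toeplitz matrix of $\mu$, and the Vandermonde matrix $((2s)^{k-1})$. The inverse of the second consists of Taylor coefficients of $1/\mu$. These are at most $2^t(4t)^t$ by Cauchy's estimate on $|\lambda|=1/(4t)$. The inverse of the third has entries at most $(2t+1)^t$ by Lagrange interpolation. This proves the claim.

*Step 2: realizing it as a function of $x$.* Let $\Theta_1,\dots,\Theta_t\in(\mathbb R^r)^{\otimes L}$ have independent standard Gaussian entries. Put
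$$G_s(x)=\langle\Theta_s,x^{\otimes L}\rangle/\|x\|^L,$$
and define $X_s(x)$ and $F(x)$ accordingly. For each $x\neq0$, the vector $G(x)$ is standard Gaussian. The vectors $G(x)$ and $G(x')$ have coordinatewise correlation $\rho=(x\cdot x'/(\|x\|\|x'\|))^L$, and $\mathbb E_{x,x'}\rho^2\le(2L/r)^L$.

For a polynomial $Q$ in $t$ variables, the Hermite expansion gives $|\operatorname{Cov}(Q(G(x)),Q(G(x')))|\le|\rho|\operatorname{Var}Q$. By Cauchy–Schwarz, every test function $\phi$ satisfies
$$\mathbb E_\Theta\Big(\mathbb E_x\big[(Q(G(x))-\mathbb EQ)\,\phi(x)\big]\Big)^2\le\operatorname{Var}Q\;\|\phi\|^2\,(2L/r)^{L/2}.$$
Apply this to $Q=F^k$ and $Q=kF^{k-1}X_s$ for $k,s\le t$, and to $\phi=H_\beta H_{\beta'}$ for $|\beta|,|\beta'|\le t$. There are $r^{O(t)}$ such pairs, each with $\operatorname{Var}Q\,\|\phi\|^2\le t^{O(t)}$. Also $2L/r\le r^{-1/2}$ and $\mathbb E_\Theta\|X_s\|_{4p}^{4p}\le(8p)^{4p}$. By Markov's inequality we can fix $\Theta$ so that, for all these choices,
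$$\Big|\mathbb E_x[Q(G(x))H_\beta H_{\beta'}]-\delta_{\beta\beta'}\,\mathbb EQ\Big|\le r^{O(t)}\eta,\qquad\|X_s\|_{4p}\le16p.\tag{3}$$

*Step 3: passing to networks.* Write $\omega=\|x\|^2/r-1$, and let $E(\omega)$ be the degree-$L$ Taylor polynomial of $(1+\omega)^{-L}$. Then $\tilde X_s=X_s\cdot(1+\omega)^LE(\omega)$ is a polynomial in $x$ of degree at most $4L$. Moreover,
$$(1+\omega)^LE(\omega)-1=\sum_{L<j\le2L}e_j\omega^j,\qquad\sum_j|e_j|\le2^L\binom{2L}L\le8^L .$$
Hypercontractivity gives $\|\omega^j\|_{4p}\le(8pL\sqrt{2/r})^j\le(r^{-1/4}/8)^j$ for $j\le2L$. By Hölder's inequality, $\|(\tilde X_s-X_s)H_\beta\|_p\le t^{O(t)}r^{-L/4}$ for $|\beta|\le t$.

Apply Lemma 2 with $K=5L$ to the polynomials $\tilde X_sH_\beta$. We obtain networks $g_{s,\beta}$, all on one diverse set of units, with
$$\|g_{s,\beta}-X_sH_\beta\|_p\le\eta\qquad(s\le t,\ |\beta|\le t).\tag{4}$$

*Step 4: making the cancellation exact.* Let $I=\{\beta:1\le|\beta|\le t\}$. For $z=(z_{s,\beta})_{s\le t,\,\beta\in I}$, define
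$$F_z=\sum_ss\,g_{s,0}+\sum_s\sum_{\beta\in I}z_{s,\beta}\,g_{s,\beta},\qquad\Phi(z)_{k,\beta}=\mathbb E[F_z^kH_\beta]\quad(1\le k\le t,\ \beta\in I).$$
The Jacobian $D\Phi(z)$ has entries $k\,\mathbb E[F_z^{k-1}g_{s,\beta'}H_\beta]$. By (3) and (4), $\|F\|_p=O(t^3)$ and $\|F_z-F\|_p\le t^2\eta+r^{O(t)}\|z\|$.

Suppose the last quantity is at most $1$. Each entry of $\Phi$ or $D\Phi$ is then the mean of a product of at most $t+1$ factors. At most two factors have $L^p$ norm as large as $t^{O(t)}$, and the others have $L^p$ norm $O(t^3)$. We compare with (3) by replacing one factor at a time and using Hölder's inequality. For some $R=r^{O(t)}$ this gives
$$\|A^{-1}\|\le R,\qquad\|\Phi(0)\|\le R\eta,$$
$$\|F_z-F\|_p+\|D\Phi(z)-A\otimes\mathrm{Id}\|\le R(\eta+\|z\|)\quad\text{whenever }\|z\|\le R^{-2}.$$

Choose $C_1$ so that $\eta\le R^{-6}$. On the ball $\|z\|\le R^{-3}$, the map $z\mapsto z-(A\otimes\mathrm{Id})^{-1}\Phi(z)$ is $\frac12$-Lipschitz. It moves the origin by at most $R^{-4}$. It therefore has a fixed point $z$, and $\Phi(z)=0$.

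By (3) with $\beta=\beta'=0$, the variance of $F_z$ is within $1$ of $2\sum_ss^2$, so it is at least $1$. Let $g=(F_z-\mathbb EF_z)/\sqrt{\operatorname{Var}F_z}$. Each $g^k$ is a polynomial of degree $k$ in $F_z$, so the required correlations vanish. Also $\|g\|_p\le2\|F_z\|_p\le t^4$. The width and magnitude are $r^{O(L)}=r^{O(t)}$. ∎

The last lemma is the usual estimate for hiding a function in a random subspace [20].

**Lemma 4.** Let $U,U'$ be independent uniformly random $r\times d$ matrices with orthonormal rows. Let $\phi$ on $\mathbb R^r$ have no Hermite component of degree at most $t$. Then
$$|\langle\phi\circ U,\phi\circ U'\rangle|\le\|\phi\|^2\|UU'^\top\|^t,\qquad\mathbb E\|UU'^\top\|^{2t}\le(2tr^2/d)^t .$$
Moreover, every $\psi$ satisfies $\mathbb E_U|\langle\psi,\phi\circ U\rangle|\le\|\psi\|\|\phi\|(2tr^2/d)^{t/4}$.

*Proof.* The first inner product equals $\sum_{n>t}\langle\phi^{[n]},(UU'^\top)^{\otimes n}\phi^{[n]}\rangle$. Each of the $r^2$ entries of $UU'^\top$ has $2t$-th moment at most $(2t/d)^t$, which gives the second bound through the Frobenius norm.

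Let $\varsigma(U)$ be the sign of $\langle\psi,\phi\circ U\rangle$. Then
$$\mathbb E|\langle\psi,\phi\circ U\rangle|=\big\langle\psi,\mathbb E[\varsigma(U)\,\phi\circ U]\big\rangle\le\|\psi\|\big(\mathbb E|\langle\phi\circ U,\phi\circ U'\rangle|\big)^{1/2}.$$
The first two bounds finish the proof. ∎

We now prove Theorem 1.

*The hard networks.* Take $t=\lfloor\kappa_1N'\rfloor$ for a small constant $\kappa_1$. Since $t\le\log m$, we have $t\log r\le21\kappa_1\log m$. So for small $\kappa_1$, the number $r^t$ and the width and magnitude of $g$ are all at most $m^{1/4}$. For large $C_0$ we have $t\ge\max(t_0,25)$. It follows that $t$, $1/c$ and $r$ are at most $m^{0.01}$, and that $2tr^2/d\le m^{-0.9}$.

Let $S=\lfloor\sqrt m\rfloor$, draw independent $U_1,\dots,U_S$ as in Lemma 4, and put
$$f(x)=S^{-1/2}\sum_{s=1}^Sg(U_sx).$$
By Lemma 4 and Markov's inequality, with probability $0.99$ all pairs $s\ne s'$ satisfy $\|U_sU_{s'}^\top\|\le m^{-1/4}\le c$. On this event $f\in\mathcal F(m,\theta)$, its magnitude is at most $m$, and $\|f\|^2\in[0.9,1.1]$.

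*One query.* Let $\nu=m^{-1/8}$. In the *null model* the label is $S^{-1/2}\sum_sg(\zeta_s)+\nu\xi$, where the $\zeta_s$ are fresh Gaussian vectors independent of $x$.

Fix a query $\psi$ and let $\Psi(x,y)=\mathbb E_\xi\,\psi(x,y+\nu\xi)$. Then $|\partial_y^k\Psi|\le\sqrt{k!}\,\nu^{-k}$. Following Lindeberg's method, we replace $g(\zeta_s)$ by $g(U_sx)$ one index at a time. Put
$$Y_s=S^{-1/2}\Big(\sum_{i<s}g(U_ix)+\sum_{i>s}g(\zeta_i)\Big),\qquad\psi_k(x)=\mathbb E_\zeta\,\partial_y^k\Psi(x,Y_s),\qquad\delta=\frac1{\nu\sqrt S}.$$
The functions $\psi_k$ do not depend on $U_s$, and $\delta t^4\le m^{-0.08}$. By Taylor's theorem, the $s$-th replacement changes the mean of the query by
$$\sum_{k=1}^t\frac{S^{-k/2}}{k!}\big\langle\psi_k,\ (g^k-\mathbb Eg^k)\circ U_s\big\rangle+\mathrm{rem},\qquad|\mathrm{rem}|\le2(\delta t^4)^{t+1}.$$
By Lemmas 3 and 4, the $k$-th term has expected absolute value at most $(\delta t^4)^km^{-t/5}$. Summing over $k$ and $s$ gives
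$$\mathbb E_U\big|\mathbb E_f\psi-\mathbb E_{\rm null}\psi\big|\le m^{-t/20}.\tag{5}$$

*Many queries.* Fix the learner's random seed, and let the oracle return the null value whenever that answer is legal. The queries made in response to null answers do not depend on $U$. By (5), all these answers are legal except with probability $(q/\tau)m^{-t/20}$. In that case the output is a fixed function $\hat f$.

By Lemma 4, with probability $0.99$ this fixed function satisfies $|\langle\hat f,f\rangle|\le0.1\|\hat f\|$. Then $\|\hat f-f\|^2\ge\|f\|^2-0.01>1/4$. Success probability $2/3$ therefore requires $q/\tau\ge m^{t/20}/2$. ∎

#### 3.2.2 Proof of Theorem 2

The algorithm follows the tensor approach of [7]. The exponent $\ell$ comes from the next lemma. Let $k\le3\ell$ be the least even integer with $k\ge\log(4m)/\operatorname{arccosh}(1/c)$.

**Lemma 5.** For $n\in\{k,k+1\}$ and all real $z_j$, we have $\big\|\sum_jz_jw_j^{\otimes n}\big\|\ge\max_j|z_j|/(2(3d)^k)$.

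*Proof.* Let $|z_j|$ be the largest coefficient, and let $\mathcal T_k$ be the Chebyshev polynomial. On the unit sphere, $\mathcal T_k(w_j\cdot x/c)/\mathcal T_k(1/c)$ equals $\langle P,x^{\otimes k}\rangle$ for a tensor $P$, obtained by padding each term with powers of $\|x\|^2$. The coefficients of $\mathcal T_k$ have absolute sum at most $3^k$, and $\mathcal T_k(1/c)\ge c^{-k}$. So $\|P\|\le(3d)^k$.

This function equals $1$ at $w_j$. At every other $w_i$ its absolute value is at most $1/\mathcal T_k(1/c)\le1/(2m)$. Pair the sum with $P$ if $n=k$, and with $P\otimes w_j$ if $n=k+1$. ∎

Put $M=10dmB/(\varepsilon\theta)$. Call unit $j$ *relevant* if $|\alpha_j|\ge\varepsilon/(10m)$ and $|b_j|\le4\sqrt{\log M}$. Each function $h(w\cdot x-b)$ is within $e^{-b^2/4}$ of either $0$ or $w\cdot x-b$. So the remaining units together are within $\varepsilon/4$ of an affine function.

*Finding the directions.* Fix a relevant $j$. By (1) and Lemma 1(c), for some $n\in\{2k+1,2k+2\}$ the tensor $f^{[n]}=\sum_ia_iw_i^{\otimes n}$ has $|a_j|\ge M^{-O(1)}$. For a vector $v$, contract one mode to form the matrix
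$$T_v=\sum_ia_i(v\cdot w_i)\,w_i^{\otimes(n-k-1)}\big(w_i^{\otimes k}\big)^\top .$$
Draw standard Gaussian $v,v'$ and let $\lambda_i=(v'\cdot w_i)/(v\cdot w_i)$. Given $v$, each difference $\lambda_i-\lambda_{i'}$ with $i\ne i'$ is Gaussian with standard deviation at least $\sin\theta/|v\cdot w_i|$. So with probability $0.99$, all of
$$\|v\|,\quad\|v'\|,\quad|\lambda_i|,\quad|v\cdot w_i|^{-1},\quad|\lambda_i-\lambda_{i'}|^{-1}$$
are at most $M^{O(1)}$.

Let $\Lambda=M^{C\ell}$ for a large $C$. For both values of $n$, estimate $f^{[n]}$ to accuracy $\Lambda^{-3}$ by sample means. For each $\lambda$ on a grid of spacing $\Lambda^{-2}$ covering the possible range of the $\lambda_i$, compute a top unit eigenvector $e$ of the estimate of
$$T_v^\top T_v-\Lambda^2\,T_{v'-\lambda v}^\top T_{v'-\lambda v}.\tag{6}$$
Reshape the estimate of $T_ve$ into a matrix with $d$ rows, and add its top left singular vector to a list.

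Consider a grid point $\lambda$ within $\Lambda^{-2}$ of $\lambda_j$. By Lemma 5, there is a unit vector $e_0$, orthogonal to $w_i^{\otimes k}$ for all $i\ne j$, with $\gamma:=\|T_ve_0\|\ge M^{-O(\ell)}$. Since $T_{v'-\lambda v}e_0=(\lambda_j-\lambda)T_ve_0$, the form (6) is at least $3\gamma^2/4$ at $e_0$.

The estimation error in (6) is $M^{O(1)}/\Lambda\le\gamma^2/4$. So the form is at least $\gamma^2/4$ at $e$, which implies
$$\|T_ve\|\ge\gamma/2,\qquad\|T_{v'-\lambda v}e\|\le M^{O(1)}/\Lambda .$$
Write $T_ve=\sum_iz_iw_i^{\otimes(n-k-1)}$. Then $T_{v'-\lambda v}e$ has coefficients $z_i(\lambda_i-\lambda)$, and Lemma 5 gives $|z_i|\le M^{O(\ell)}/\Lambda$ for $i\ne j$. For large $C$, the listed vector is therefore within $M^{-3}$ of $\pm w_j$.

*Fitting the network.* Form a dictionary from $1,x_1,\dots,x_d$ and all $h(\pm u\cdot x-b)$. Here $u$ ranges over the list, and $b$ over a grid of spacing $M^{-3}$ in $[-4\sqrt{\log M},4\sqrt{\log M}]$. The dictionary has $M^{O(\ell)}$ elements, and some combination with $\ell_1$ norm at most $M^2$ is within $\varepsilon/2$ of $f$.

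Estimate the Gram matrix of the dictionary and its correlations with $y$ to accuracy $M^{-10}$. Minimizing the resulting convex quadratic over that $\ell_1$ ball gives error at most $\varepsilon$. ∎

#### 3.2.3 Extensions

**General noise and small angles.** Theorem 2 allows any centered noise. In that generality a simpler construction, adapted from [16, 17], shows that the exponent $\ell$ is optimal whenever $\theta$ is bounded away from zero. For small angles it is optimal up to a factor $\log(1/\theta)$.

**Theorem 3.** There are absolute constants $C_0,\kappa>0$ with the following property. Let $m\le d$, $\theta\ge m^{-1/4}$ and $\ell':=\ell/\log(3/\theta)\ge C_0$. Suppose an SQ algorithm reaches error $1/2$ with probability $2/3$ under the assumptions of Theorem 2, with $B=m^2d$. Then its cost is at least $d^{\kappa\ell'}$. This holds even for networks without biases.

*Proof.* The hypotheses force $m$ to be large and $c\ge m^{-0.01}$. Let $r=1+\lfloor\log m/\log(1/\sin\theta)\rfloor\ge4$.

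A uniform unit vector in $\mathbb R^r$ lies within angle $\theta$ of a given line with probability at most $(\sin\theta)^{r-1}$. Greedy packing thus gives $m'=\lceil(\sin\theta)^{1-r}\rceil\in[\sqrt m,m]$ directions $w_j$ with pairwise angles at least $\theta$.

Let $t$ be the largest even integer not exceeding
$$\frac{r-1}{10\sin\theta}\ \ \text{if }\sin\theta\le\tfrac1{10},\qquad\frac{\kappa_1\log m}{\log(2/c)}\ \ \text{otherwise},$$
where $\kappa_1$ is a small constant. Put $D=\binom{r-1+t}t\ge r$. In the first case, $D\le(e/(5\sin\theta))^{r-1}$. In the second, $r-1\le2c^{-2}\log m$, so $D\le(e+e(r-1)/t)^t\le m^{1/4}$. In both cases
$$2D<m',\qquad t\asymp\ell',\qquad2tr^2\le\sqrt d .$$

By dimension counting, there is $\alpha\ne0$ with $\sum_j\alpha_jw_j^{\otimes t}=0$ and $\sum_j\alpha_jw_j=0$. Taking traces shows that the lower even moments vanish too. Since $\hat h_n(0)=0$ for odd $n\ge3$, the network $g=\sum_j\alpha_jh(w_j\cdot x)$ has no Hermite component of degree at most $t$. Scale it so that $\|g\|=1$. By (1), (2) and Lemma 1(a), its magnitude is at most $C\sqrt m\,N^{5/4}\le m^2$.

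Let $f=g\circ U$ with $U$ random. If $|f(x)|\le B$, let $y\in\{\pm B\}$ have conditional mean $f(x)$. Otherwise let $y=f(x)$. By Gaussian concentration, the latter case has probability at most $2e^{-d^2/2}$.

In the null model, $y$ is uniform on $\{\pm B\}$ and independent of $x$. For any query,
$$\mathbb E_f\psi-\mathbb E_{\rm null}\psi=\frac1{2B}\big\langle\psi(\cdot,B)-\psi(\cdot,-B),\ g\circ U\big\rangle+O(e^{-d^2/4}).$$
By Lemma 4, this has expected absolute value at most $2d^{-t/8}$. The last step in the proof of Theorem 1 now applies. ∎

### 3.3 Approximation Error

We turn to the cost of diversity. Let $\mathcal B$ be the set of networks of any width with $\sum_{j\ge1}|\alpha_j|\le1$. Without an angular constraint, $m$ units approximate every member of $\mathcal B$ to error $m^{-1/2}$ by Maurey's lemma [23].

**Theorem 4.** Let $m\ge2$.

(a) For every $d\ge2$, there is a two-unit network $f\in\mathcal B$ with $\|f-g\|\ge N^{-3/4}/C$ for all $g\in\mathcal F(m,\theta)$.

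(b) If $d\ge2m$, every $f\in\mathcal B$ has some $g\in\mathcal F(m,\theta)$ with $\|f-g\|\le C(N^{-3/4}+m^{-2/5})$.

For $d\ge2m$ and $\theta\ge m^{-1/4}$, the worst-case error is therefore $\Theta(N^{-3/4})$. At any fixed angle, error $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-4/3}))$ diverse units, even when the target has only two. Part (a) places no bound on the output weights of $g$.

#### 3.3.1 Proof

(a) Choose unit vectors $u,u'$ at angle $\theta/3$, and let $f=\frac12(h(u\cdot x)+h(u'\cdot x))$. Let $g\in\mathcal F(m,\theta)$.

The non-obtuse angle satisfies the triangle inequality. So $u$ and $u'$ cannot both have a unit of $g$ at angle less than $\theta/6$: one unit cannot serve both, and two would be closer than $\theta$. Say every $w_j$ makes an angle of at least $\theta/6$ with $u$.

The product $N\theta^2$ is bounded below by an absolute constant. So for a large $C$, every even $n\ge CN$ satisfies $\cos^n(\theta/6)\le1/100$. Applying (2) in degree $n/2$,
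$$\sum_j(u\cdot w_j)^{2n}\le\frac1{100}\sum_j\big\langle u^{\otimes n/2},w_j^{\otimes n/2}\big\rangle^2\le\frac3{200}.$$
Let $\Pi$ be the projection onto the span of the $w_j^{\otimes n}$. This span contains $g^{[n]}$. By (2) in degree $n$, $\|\Pi u^{\otimes n}\|^2\le3/100$. Hence
$$\|f^{[n]}-g^{[n]}\|\ge\big|\big\langle(I-\Pi)u^{\otimes n},f^{[n]}\big\rangle\big|\ge\frac{|\hat h_n(0)|}2\Big(1-\frac{2\sqrt3}{10}\Big)\ge\frac{|\hat h_n(0)|}4 .$$
Sum the squares over even $n\ge CN$ and apply Lemma 1(a).

(b) Tilting a unit towards a fresh direction separates it from the others, but also smooths it. We undo the smoothing with a signed combination of tilts.

Let $J=\lfloor(\log m)/25\rfloor$. If $J=0$, a constant function suffices. Otherwise define
$$P(s)=\Pr[\mathrm{Bin}(2J,s)\ge J]=\sum_{i=J}^{2J}\gamma_is^i,\qquad\sum_i|\gamma_i|\le9^J\le m^{1/10}.$$
Put $\rho=c^{1/(2J)}$ and $\bar f=\sum_i\gamma_i\mathsf T_{\rho^i}f$. Then $\bar f^{[n]}=P(\rho^n)f^{[n]}$. By Markov's inequality,
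$$0\le1-P(\rho^n)\le\min\{1,\,2(1-\rho^n)\}\le\min\{1,\,Cn/N\}.$$
Summing Lemma 1(b) over dyadic blocks gives $\sum_n\hat h_n(b)^2\min\{1,n/N\}^2\le CN^{-3/2}$ for every $b$. The triangle inequality over the units of $f$ now yields $\|f-\bar f\|\le CN^{-3/4}$.

Up to an additive constant, $\bar f$ is a combination of centered smoothed units. Each has norm at most $1$, and their total weight is at most $m^{1/10}$. By Maurey's lemma, $\bar f$ is within $m^{-2/5}$ of a function
$$\alpha_0+\sum_{j=1}^m\alpha_j\,\mathsf T_{\rho_j}\big[h(v_j\cdot x-b_j)\big],\qquad|\alpha_j|\le m^{-9/10},\quad0<\rho_j\le\sqrt c .$$

Since $d\ge2m$, there are orthonormal vectors $e_1,\dots,e_m$ orthogonal to all the $v_j$. Set $w_j=\rho_jv_j+\sqrt{1-\rho_j^2}\,e_j$. Then $|w_i\cdot w_j|\le\rho_i\rho_j\le c$ for $i\ne j$.

Condition on the projection of $x$ onto the span of the $v_j$. The variables $h(w_j\cdot x-b_j)$ are then independent and have variance at most $1$. Their conditional means are the smoothed units above. Substituting them adds an error of at most $(\sum_{j\ge1}\alpha_j^2)^{1/2}\le m^{-2/5}$, and the resulting network lies in $\mathcal F(m,\theta)$. ∎

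## 4 Related Works

### 4.1 Diversity-Promoting Regularization

Diversity has been encouraged through determinantal priors [3], the mutual angular regularizer [2] and explicit angular constraints [4]. Xie, Liang and Song [5] relate the spread of a trained network's units to the quality of its stationary points.

The approximation bound of [1] concerns sigmoid networks on a ball and Barron's Fourier class [23]. It requires $m\le\pi/\theta$ and has no matching lower bound. Theorem 4 treats ReLU networks under Gaussian inputs, allows arbitrarily many units at a fixed angle, and is sharp.

### 4.2 Algorithms for Learning Neural Networks

Tensor methods learn non-degenerate networks in polynomial time [6]. The closest algorithm to ours is that of Awasthi, Tang and Vijayaraghavan [7], which assumes that a constant tensor power of the weights is well conditioned. The use of two consecutive Hermite tensors comes from their work, and the form (6) is a variant of Jennrich's method [8]. Theorem 2 adds the explicit exponent in terms of $\theta$.

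Without separation, bias-free networks can be learned in time $(dm/\varepsilon)^{O(m)}$ [9]. For positive output weights, implicit moment estimation [10, 11] was followed by fully polynomial algorithms [12, 13]. These have been extended to a fixed number of negative weights [14]. Theorem 1 shows that, for SQ algorithms, no fixed level of diversity can take the place of such sign conditions.

### 4.3 Hardness of Learning Neural Networks

The hard networks of Song et al. [15] and of Li, Zadik and Zampetakis [18] have parallel units. The latter result applies to all algorithms under a lattice assumption. Diakonikolas et al. [16] place all units in a plane. Goel et al. [17] place them at the vertices of a cube, with smallest angle of order $1/\sqrt{\log m}$. For regression, these last two bounds concern queries that are linear in the label. Goel et al. also treat general queries with Boolean labels, and Theorem 3 uses that device.

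Hiding moment-matched structure in a random direction is due to Diakonikolas, Kane and Stewart [20]. The need to control transformations of the label is expressed by the generative exponent of Damian et al. [21]. The new ingredient here is Lemma 3, which achieves this control exactly, for the first $t$ powers, with few and nearly orthogonal units. To our knowledge, no superpolynomial lower bound was previously known for Gaussian inputs and one hidden layer whose mutual angles stay bounded away from zero.

## 5 Conclusions

For ReLU networks with Gaussian inputs, the diversity level $\theta$ trades approximation against computation. At angles bounded away from zero, the approximation error in high dimension is $\Theta(N^{-3/4})$, and the SQ cost of learning is $d^{\Theta(N)}$ for large $N$. When $d=\mathrm{poly}(m)$, diversity alone gives polynomial cost only if $\cos\theta\le m^{-\Omega(1)}$. At that level, some two-unit networks cannot be approximated below a constant error.

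The computational lower bounds hold for SQ algorithms, and we do not prove them for all algorithms. Two quantitative gaps in the exponent also remain: a factor $\log\log m$ for additive Gaussian noise at fixed $\theta$, and a factor $\log(1/\theta)$ for small angles.

## References

[1] P. Xie, Y. Deng, E. Xing. On the generalization error bounds of neural networks under diversity-inducing mutual angular regularization. arXiv:1511.07110, 2015.

[2] P. Xie, Y. Deng, E. Xing. Diversifying restricted Boltzmann machine for document modeling. KDD, 2015.

[3] J. Zou, R. Adams. Priors for diversity in generative latent variable models. NIPS, 2012.

[4] P. Xie et al. Learning latent space models with angular constraints. ICML, 2017.

[5] B. Xie, Y.Ang Liang, L. Song. Diverse neural network learns true target functions. AISTATS, 2017.

[6] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.

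[7] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.

[8] R. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics, 1970.

[9] I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840, 2023.

[10] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[11] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[12] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

[13] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

[14] Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.

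[15] L. Song, S. Vempala, J. Wilmes, B. Xie. On the complexity of learning neural networks. NIPS, 2017.

[16] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.

[17] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.

[18] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.

[20] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[21] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

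[22] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.

[23] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 1993.
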